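\documentclass[twoside]{IEEEtran}
\usepackage{amsmath, amsfonts, amsthm, amssymb}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\EE}{\mathbb{E}}
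\DeclareMathOperator{\Tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Recovering Non-Peaky Signals Without\\ Dual Certificates or the Small-Ball Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krahmer and Liu proved that PhaseLift stably recovers all non-peaky signals in $\RR^n$ from $O(n)$ phaseless measurements with independent subgaussian entries, even though such measurements may fail to determine other signals. Their proof constructs a dual certificate. A later proof by Krahmer and St\"oger combines the small-ball method with random matrix estimates.

This paper gives a short proof that needs none of these tools. The measurements of the error matrix are bounded below by a combination of three Gaussian functions. Gaussian functions are averages of cosines, and so all of them can be controlled at once using Hoeffding's lemma and the inequalities of Markov and Jensen.

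The proof requires only six moments, and it covers all signals with $\norm{\bx}_\infty \leq \mu\norm{\bx}_2$, for any fixed $\mu < 1/\sqrt{2}$. For Bernoulli measurements this range of $\mu$ is optimal.
\end{abstract}

\begin{IEEEkeywords}
Phase retrieval, PhaseLift, Bernoulli measurements, convex optimization, PAC-Bayesian bounds
\end{IEEEkeywords}


\section{Introduction}

\subsection{Phase Retrieval of Non-Peaky Signals}

In real phase retrieval, one is given vectors $\ba_1,\ldots,\ba_m \in \RR^n$ and the numbers
\begin{equation}
\label{eqn-data}
y_i = (\ba_i^T\bx)^2 + w_i \quad (i = 1,\ldots,m),
\end{equation}
and the task is to estimate the signal $\bx \in \RR^n$, up to sign, despite the unknown noise $\bw \in \RR^m$. The PhaseLift method \cite{CSV, DH, CL} regards (\ref{eqn-data}) as a linear system for $\bx\bx^T$, and fits a positive semidefinite matrix to the data.

For Bernoulli measurements, where $\ba_i \in \{1,-1\}^n$, all the standard basis vectors produce the same data, so some signals must be excluded. Krahmer and Liu \cite{KL} found that it is enough to exclude those with a dominant coordinate. They call $\bx$ \textit{$\mu$-flat} if
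\begin{equation}
\norm{\bx}_\infty \leq \mu \norm{\bx}_2.
\end{equation}
Their main recovery theorem \cite[Theorem V.1]{KL} concerns measurement vectors whose entries are drawn independently from a centered subgaussian distribution $\calD$ of variance 1. It says that, for some $\mu > 0$ depending only on $\calD$, PhaseLift recovers all $\mu$-flat signals from $m = O(n)$ measurements, with error $O(\norm{\bw}_1/m)$ in the matrix $\bx\bx^T$. Our goal is a simple proof of this theorem.

\subsection{Dual Certificates and the Small-Ball Method}

The proof in \cite{KL} adapts the Gaussian analysis of Cand\`es and Li \cite{CL}. It obtains injectivity on tangent spaces from an empirical process bound \cite{EM}, constructs an approximate dual certificate for each signal, and passes to all signals by means of a net.

The simplest earlier proof that we know is due to Krahmer and St\"oger \cite{KS}, who also treat complex signals, and who obtain $\mu = 1/81$ and failure probability $e^{-\Omega(m)}$. They divide the possible error matrices into two cones. One cone is handled by two-sided singular value bounds for subgaussian matrices. The other is handled by Mendelson's small-ball method \cite{KM}, which rests on symmetrization, contraction and the bounded difference inequality. To apply that method, they use the Paley--Zygmund and Hanson--Wright inequalities, and a covering estimate for a randomly signed sum of the matrices $\ba_i\ba_i^T$.

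When the fourth moment of $\calD$ exceeds 1, flatness is unnecessary \cite{CCG, KS}. Under this condition, Huang and Li \cite{HL} recently showed that $4+\delta$ moments suffice. They use the null space property of \cite{KKRT}, the small-ball method, and heavy-tailed covariance estimation. For Gaussian measurements, Sun and Xu \cite{SX} obtain explicit stability constants from a uniform deviation bound for $\frac1m \sum_i \abs{\ba_i^T\bH\ba_i}$. Neither \cite{HL} nor \cite{SX} covers Bernoulli measurements.

\subsection{Our Results}

We prove the theorem of Krahmer and Liu by means of three short lemmas. First, if $\bx$ is flat and $\bH = \bX - \bx\bx^T$ with $\bX \succeq 0$, then $\ba^T\bH\ba$ has a large second moment. Second, the empirical averages of the Gaussian functions $e^{-\ba^T\bS\ba}$ are close to their means, uniformly over a large set of matrices $\bS$, \textit{whatever the distribution of $\ba$}. Third, writing $\bH = \bP - \bN$ with $\bP, \bN \succ 0$, we connect these facts through the inequality
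\begin{equation}
\label{eqn-idea}
\abs{\ba^T\bH\ba} \geq \bigl( e^{-\ba^T\bP\ba} - e^{-\ba^T\bN\ba} \bigr)^2,
\end{equation}
whose right side expands into three Gaussian functions.

The argument involves no certificate, no splitting of the cone, no net, no symmetrization or contraction, and no bound on a random matrix. Its only concentration estimate is Hoeffding's lemma for a bounded scalar variable. It also gives more than the original theorem: six moments replace subgaussian tails, and every $\mu < 1/\sqrt2$ is allowed. Two points in the wording of \cite[Theorem V.1]{KL} are false if read literally; Remark~\ref{rem-compare} explains the necessary corrections.

Several ingredients come from earlier work. From \cite{KS} we take the reduction to a lower bound over all feasible errors, the use of their single negative eigenvalue, the second-moment formula (\ref{eqn-second}), and the idea that flatness keeps these errors from being concentrated on the diagonal. Our inequality (\ref{eqn-offdiag}) is a quantitative rank-one counterpart of the coherence-$1/2$ criterion of Saunderson et al.\ \cite{SCPW} for minimum trace factor analysis, whose proof also uses projected coordinate vectors. The change of measure in our second lemma is the PAC-Bayesian argument used for quadratic forms by Audibert and Catoni \cite{AC} and Oliveira \cite{Oli}. They vary the mean of a Gaussian measure, whereas we vary its covariance. Writing a Gaussian function as an average of cosines is classical, and underlies random Fourier features \cite{RR}. To our knowledge, the use of (\ref{eqn-idea}) to bring these last two ideas to bear on PhaseLift is new.

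\subsection{Outline of the Paper, and Notation}

Section~\ref{sec-prelim} fixes the model, and Section~\ref{sec-phaselift} states the theorem. Section~\ref{sec-outline} deduces it from the three lemmas, which are proved in Sections~\ref{sec-moment} through~\ref{sec-inj}. Section~\ref{sec-discuss} has some concluding comments. The appendix contains counterexamples, which are not used in the proof.

For a symmetric matrix $\bH$, the operator, Frobenius and nuclear norms are $\norm{\bH} \leq \norm{\bH}_F \leq \norm{\bH}_*$. Its positive and negative parts are $\bH_\pm \succeq 0$, so that $\bH = \bH_+ - \bH_-$ and $\norm{\bH}_* = \Tr\bH_+ + \Tr\bH_-$. The standard basis vectors are $\be_j$. For a random variable $Z$, we write $\norm{Z}_{L_p} = (\EE\abs{Z}^p)^{1/p}$.


\section{Preliminaries}
\label{sec-prelim}

Let $\ba_1,\ldots,\ba_m$ be independent copies of a vector $\ba \in \RR^n$, whose entries $a_j$ are independent with distribution $\calD$. We assume that
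\begin{equation}
\label{eqn-D}
\EE a_j = 0, \qquad \EE a_j^2 = 1, \qquad C_6 := \EE a_j^6 < \infty,
\end{equation}
and we put $C_4 := \EE a_j^4 \geq 1$. Every subgaussian distribution with mean 0 and variance 1 satisfies (\ref{eqn-D}).

For a unit vector $\bv$ we have $\EE(\ba^T\bv)^6 \leq M := 41\, C_6$. Indeed, expand the sixth power and group the terms according to which of the six indices coincide. Only the 41 partitions without a singleton contribute. One with block sizes $k_1,\ldots,k_r \geq 2$ contributes at most $\prod_\ell \bigl( C_6^{k_\ell/6} \sum_j \abs{v_j}^{k_\ell} \bigr) \leq C_6$. The spectral decomposition and the triangle inequality in $L_3$ now give
\begin{equation}
\label{eqn-third}
\EE (\ba^T\bS\ba)^3 \leq M (\Tr\bS)^3 \quad \text{for all } \bS \succeq 0.
\end{equation}

We will also use Hoeffding's lemma \cite{Hoe}: if a random variable $\xi$ takes values in $[-1,1]$, then
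\begin{equation}
\label{eqn-hoeffding}
\EE e^{\theta(\xi - \EE\xi)} \leq e^{\theta^2/2} \quad \text{for all } \theta \in \RR.
\end{equation}


\section{PhaseLift}
\label{sec-phaselift}

Let $\calA(\bX) = (\ba_i^T\bX\ba_i)_{i=1}^m$ be the \textit{sampling operator}, so that $\by = \calA(\bx\bx^T) + \bw$. As in \cite{CL, KL}, we study the program
\begin{equation}
\label{eqn-phaselift}
\text{minimize } \norm{\calA(\bX) - \by}_1 \quad \text{subject to } \bX \succeq 0.
\end{equation}
Given a minimizer $\widehat{\bX}$, the estimate $\widehat{\bx}$ is a leading eigenvector, scaled so that $\norm{\widehat{\bx}}_2^2$ is the largest eigenvalue.

\begin{theorem}
\label{thm-main}
Let $\calD$ satisfy (\ref{eqn-D}), and suppose that either
\begin{itemize}
\item[(a)] $0 < \mu < 1/\sqrt2$, or
\item[(b)] $\mu = 1$ and $C_4 > 1$.
\end{itemize}
There are constants $\kappa_0 > 1$ and $c, C_0 > 0$, depending only on $\calD$ and $\mu$, with the following property.

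Let $n \geq 1$ and $m \geq \kappa_0 n$. With probability at least $1 - 2e^{-cm}$, simultaneously for all $\mu$-flat $\bx \in \RR^n$ and all $\bw \in \RR^m$, the program (\ref{eqn-phaselift}) has a minimizer, and every minimizer satisfies
\begin{equation}
\label{eqn-matrix}
\norm{\widehat{\bX} - \bx\bx^T}_F \leq \norm{\widehat{\bX} - \bx\bx^T}_* \leq C_0\, \eta,
\end{equation}
where $\eta := \norm{\bw}_1/m$. Moreover,
\begin{equation}
\label{eqn-vector}
\min_{\pm} \norm{\widehat{\bx} \pm \bx}_2 \leq C_0 \min\Bigl\{ \sqrt{\eta},\, \frac{\eta}{\norm{\bx}_2} \Bigr\},
\end{equation}
where the last term is omitted if $\bx = 0$.
\end{theorem}

Case (a) gives \cite[Theorem V.1]{KL}. Case (b) places no restriction on the signal. It gives the result on Bernoulli measurements with erasures \cite[Theorem V.2]{KL}, for every erasure probability in $(0,1)$; see \cite{KS, HL} for earlier proofs of this extension.

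\begin{remark}
\label{rem-compare}
Our statement departs from the wording of \cite{KL} in two places. First, $C_0$ is called universal there. It is independent of $n$, $m$, $\bx$ and $\bw$, but it has to depend on $\calD$, as it does in the proof in \cite{KL} and in the restatement \cite[Theorem 1]{KS}.

Second, the eigenvector bound in \cite{KL} has $\norm{\bx}_2$ in place of $\sqrt\eta$. That version follows from (\ref{eqn-vector}) whenever $\eta \leq \norm{\bx}_2^2$, but it is false for unrestricted noise. The appendix justifies both corrections, and shows that case (a) cannot be extended to $\mu = 1/\sqrt2$.
\end{remark}


\section{Proof Outline}
\label{sec-outline}

\subsection{The second moment of the error}

Flatness enters only in the first lemma, which concerns a single measurement vector.

\begin{lemma}
\label{lem-moment}
Put $\sigma = \frac14(1-2\mu^2)$ in case (a), and $\sigma = \frac13 \min\{1, C_4-1\}^{1/2}$ in case (b). If $\bx$ is $\mu$-flat and $\bX \succeq 0$, then $\bH = \bX - \bx\bx^T$ satisfies
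\begin{equation}
\label{eqn-sigma}
\norm{\ba^T\bH\ba}_{L_2} \geq \sigma \norm{\bH}_*.
\end{equation}
\end{lemma}

\subsection{Averages of Gaussian functions}

The second lemma supplies all the uniformity that we need. Let $\calK$ be the convex set of symmetric $n \times n$ matrices $\bS$ such that
\[
\bS \succeq \bI/n \quad \text{and} \quad \Tr\bS \leq 2.
\]

\begin{lemma}
\label{lem-gauss}
Let $\bb_1,\ldots,\bb_m$ be independent copies of an arbitrary random vector $\bb \in \RR^n$. Let $\eps > 0$ and $m \geq n/\eps^2$. With probability at least $1 - 2e^{-\eps^2 m/2}$, every $\bS \in \calK$ satisfies
\begin{equation}
\label{eqn-gauss}
\Bigl\lvert \frac1m \sum_{i=1}^m e^{-\bb_i^T\bS\bb_i/2} - \EE e^{-\bb^T\bS\bb/2} \Bigr\rvert \leq 2\eps.
\end{equation}
\end{lemma}

\subsection{Injectivity of the sampling operator}

From Lemma~\ref{lem-gauss} we will deduce that a large second moment forces large measurements.

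\begin{lemma}
\label{lem-inj}
Given $\sigma > 0$, set
\[
\tau = \frac{\sigma^2}{54M}, \qquad \eps = \frac{\tau^2\sigma^2}{32}, \qquad \alpha = \frac{\tau\sigma^2}{4}.
\]
Let $m \geq n/\eps^2$. With probability at least $1 - 2e^{-\eps^2 m/2}$, every symmetric matrix $\bH$ that obeys (\ref{eqn-sigma}) also obeys
\begin{equation}
\label{eqn-inj}
\tfrac1m \norm{\calA(\bH)}_1 \geq \alpha \norm{\bH}_*.
\end{equation}
\end{lemma}

\subsection{Combining the pieces}

We can now prove Theorem~\ref{thm-main}. Take $\sigma$ from Lemma~\ref{lem-moment} and $\eps, \alpha$ from Lemma~\ref{lem-inj}; all three lie in $(0,1)$. Set $\kappa_0 = \eps^{-2}$, $c = \eps^2/2$ and $C_0 = 6/\alpha$. With the stated probability, (\ref{eqn-inj}) holds for all $\bH = \bX - \bx\bx^T$ such that $\bX \succeq 0$ and $\bx$ is $\mu$-flat.

On this event the objective in (\ref{eqn-phaselift}) has compact sublevel sets on the cone $\bX \succeq 0$, so a minimizer exists. Since $\bx\bx^T$ is feasible, every minimizer has $\norm{\calA(\widehat{\bX}) - \by}_1 \leq \norm{\bw}_1$. Therefore
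\[
\alpha \norm{\widehat{\bX} - \bx\bx^T}_* \leq \tfrac1m \norm{\calA(\widehat{\bX} - \bx\bx^T)}_1 \leq 2\eta,
\]
which proves (\ref{eqn-matrix}).

The passage to the eigenvector is routine. Among matrices of rank at most one, $\widehat{\bx}\widehat{\bx}^T$ is closest to $\widehat{\bX}$ in Frobenius norm, so $\norm{\widehat{\bx}\widehat{\bx}^T - \bx\bx^T}_F \leq 4\eta/\alpha$. With $\bd = \widehat{\bx} - \bx$ and $\bs = \widehat{\bx} + \bx$, we have
\begin{equation}
\label{eqn-ranktwo}
\norm{\widehat{\bx}\widehat{\bx}^T - \bx\bx^T}_F = \tfrac12 \norm{\bd\bs^T + \bs\bd^T}_F \geq \tfrac{1}{\sqrt2} \norm{\bd}_2 \norm{\bs}_2.
\end{equation}
Hence $\norm{\bd}_2\norm{\bs}_2 \leq C_0\eta$. Choose the sign of $\widehat{\bx}$ so that $\widehat{\bx}^T\bx \geq 0$. Then $\norm{\bs}_2 \geq \max\{\norm{\bd}_2, \norm{\bx}_2\}$, and (\ref{eqn-vector}) follows because $C_0 \geq 1$. \qed


\section{The Second Moment of the Error}
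\label{sec-moment}

This section proves Lemma~\ref{lem-moment}. Let $Z = \ba^T\bH\ba$, and let $\bF$ be $\bH$ with its diagonal replaced by zeros. In the expansion
\[
Z = \Tr\bH + \sum_j H_{jj}(a_j^2 - 1) + 2\sum_{j<k} H_{jk} a_j a_k,
\]
the terms are pairwise orthogonal in $L_2$, so
\begin{equation}
\label{eqn-second}
\EE Z^2 = (\Tr\bH)^2 + (C_4-1) \sum_j H_{jj}^2 + 2\norm{\bF}_F^2.
\end{equation}
In particular, $\abs{\Tr\bH}$ and $\norm{\bF}$ are both at most $\norm{Z}_{L_2}$.

If $\bx = 0$, then $\norm{\bH}_* = \Tr\bH$ and we are done. Otherwise let $\bu = \bx/\norm{\bx}_2$. The quadratic form of $\bH$ is nonnegative on the hyperplane $\bu^\perp$. This implies that $\bu^T\bH\bu \leq \Tr\bH$, and also that $\bH_-$ has rank at most one, so that
\begin{equation}
\label{eqn-oneneg}
\norm{\bH}_* = \Tr\bH + 2\norm{\bH_-}.
\end{equation}

In case (a), evaluate the form at $\be_j - u_j\bu \in \bu^\perp$. Since $(\bH\bu)_j = H_{jj}u_j + (\bF\bu)_j$ and $\abs{u_j} \leq \mu$, we get
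\begin{align*}
0 &\leq (1 - 2u_j^2) H_{jj} - 2u_j (\bF\bu)_j + u_j^2\, \bu^T\bH\bu \\
&\leq (1 - 2u_j^2) H_{jj} + 2\mu\norm{\bF} + \mu^2 \abs{\Tr\bH}.
\end{align*}
As $1 - 2u_j^2 \geq 1 - 2\mu^2 > 0$, this bounds each entry of the diagonal matrix $\bH - \bF$ from below, and so
\[
\norm{\bH_-} \leq \norm{\bF} + \frac{2\mu\norm{\bF} + \mu^2\abs{\Tr\bH}}{1 - 2\mu^2}.
\]
Substituting into (\ref{eqn-oneneg}) and using $2 + 4\mu - 4\mu^2 \leq 3$, we obtain
\begin{equation}
\label{eqn-offdiag}
(1 - 2\mu^2) \norm{\bH}_* \leq \abs{\Tr\bH} + 3\norm{\bF}.
\end{equation}
The right side is at most $4\norm{Z}_{L_2}$, as required.

In case (b), equation (\ref{eqn-second}) gives $3\sigma\norm{\bH}_F \leq \norm{Z}_{L_2}$. Since $3\sigma \leq 1$, equation (\ref{eqn-oneneg}) then gives $3\sigma\norm{\bH}_* \leq 3\norm{Z}_{L_2}$. \qed


\section{Averages of Gaussian Functions}
\label{sec-gauss}

This section proves Lemma~\ref{lem-gauss}. For $\bg \in \RR^n$, define
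\[
f(\bg) = \sum_{i=1}^m \bigl( \cos(\bb_i^T\bg) - \EE\cos(\bb^T\bg) \bigr).
\]
By (\ref{eqn-hoeffding}) and independence, $\EE e^{\pm\eps f(\bg)} \leq e^{\eps^2 m/2}$ for each fixed $\bg$. Let $q$ be the density of the Gaussian distribution $N(0, \bI/n)$. By Fubini's theorem and Markov's inequality, with probability at least $1 - 2e^{-\eps^2 m/2}$,
\begin{equation}
\label{eqn-event}
\int e^{\pm\eps f(\bg)} q(\bg)\, d\bg \leq e^{\eps^2 m} \quad \text{for both signs.}
\end{equation}
This event does not involve $\bS$. Assume that it occurs.

Now take any $\bS \in \calK$, and let $p$ be the density of $N(0,\bS)$. Because $\det\bS \geq \det(\bI/n)$,
\[
p(\bg) \leq p(0) \leq q(0) = q(\bg)\, e^{n\norm{\bg}_2^2/2}.
\]
Inserting this lower bound on $q$ into (\ref{eqn-event}) and applying Jensen's inequality, we find
\begin{align*}
\eps^2 m &\geq \ln \int e^{\pm\eps f(\bg) - n\norm{\bg}_2^2/2}\, p(\bg)\, d\bg \\
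&\geq \pm\eps \int f(\bg)\, p(\bg)\, d\bg - \frac{n}{2} \Tr\bS.
\end{align*}
Since $\frac n2 \Tr\bS \leq n \leq \eps^2 m$, it follows that $\abs{\int fp} \leq 2\eps m$. This is exactly (\ref{eqn-gauss}), because $\int \cos(\bv^T\bg)\, p(\bg)\, d\bg = e^{-\bv^T\bS\bv/2}$ for every $\bv \in \RR^n$. \qed


\section{Injectivity of the Sampling Operator}
\label{sec-inj}

It remains to prove Lemma~\ref{lem-inj}. We work on the event of Lemma~\ref{lem-gauss}, applied to $\bb_i = 2\sqrt{\tau}\,\ba_i$. Thus for every $\bS \in \calK$, the empirical average of $e^{-2\tau\ba^T\bS\ba}$ is within $2\eps$ of its mean.

Let $\bH$ obey (\ref{eqn-sigma}). By homogeneity we may take $\norm{\bH}_* = 1$. Then
\[
\bP = \bH_+ + \bI/n, \qquad \bN = \bH_- + \bI/n
\]
and their midpoint all belong to $\calK$. Write $s = \ba^T\bP\ba$ and $t = \ba^T\bN\ba$, so that $s, t \geq 0$ and $s - t = \ba^T\bH\ba$. Define
\[
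\psi(\ba) = (e^{-\tau s} - e^{-\tau t})^2 = e^{-2\tau s} + e^{-2\tau t} - 2e^{-\tau(s+t)}.
\]
Taking $\bS = \bP$, $\bN$ and $(\bP+\bN)/2$ in turn shows that
\begin{equation}
\label{eqn-psi}
\frac1m \sum_{i=1}^m \psi(\ba_i) \geq \EE\psi(\ba) - 8\eps.
\end{equation}

The number $\abs{e^{-\tau s} - e^{-\tau t}}$ is at most 1, and also at most $\tau\abs{s-t}$. Hence $\psi(\ba) \leq \tau\abs{\ba^T\bH\ba}$. In the other direction, the inequalities $\sinh^2 r \geq r^2$, $e^{-r} \geq 1 - r$ and $\abs{s-t} \leq s+t$ give
\begin{align*}
\psi(\ba) &= 4e^{-\tau(s+t)} \sinh^2\bigl( \tau(s-t)/2 \bigr) \\
&\geq e^{-\tau(s+t)}\, \tau^2 (s-t)^2 \\
&\geq \tau^2 (s-t)^2 - \tau^3 (s+t)^3.
\end{align*}
We take expectations, using (\ref{eqn-sigma}), (\ref{eqn-third}) and $\Tr(\bP+\bN) = 3$:
\[
\EE\psi(\ba) \geq \tau^2\sigma^2 - 27M\tau^3 = \tfrac12 \tau^2\sigma^2.
\]
With these two bounds, (\ref{eqn-psi}) yields
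\[
\frac{\tau}{m} \norm{\calA(\bH)}_1 \geq \tfrac12\tau^2\sigma^2 - 8\eps = \tau\alpha.
\]
This proves the lemma, and with it Theorem~\ref{thm-main}. \qed


\section{Discussion}
\label{sec-discuss}

The possible errors of PhaseLift form a set whose dimension is of order $n^2$, yet only $O(n)$ measurements are available to control them. In our proof this is possible because the sample enters only through $f$, a function of $n$ variables. Indeed, recovery of all flat signals is a deterministic consequence of the two scalar inequalities (\ref{eqn-event}).

The same argument gives stable uniqueness, the other topic of \cite{KL}. Taking $\bX = \bz\bz^T$, and combining (\ref{eqn-inj}) with the computation (\ref{eqn-ranktwo}), we get
\[
\frac1m \sum_{i=1}^m \bigl\lvert (\ba_i^T\bz)^2 - (\ba_i^T\bx)^2 \bigr\rvert \geq \frac{\alpha}{\sqrt2} \norm{\bz-\bx}_2 \norm{\bz+\bx}_2
\]
for all $\mu$-flat $\bx$ and all $\bz \in \RR^n$. If both vectors are $k$-sparse, it is enough to apply this in every coordinate subspace of dimension $\min\{2k,n\}$. A union bound over these subspaces shows that $m = O(k\log(en/k))$ measurements suffice.

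We have not tried to optimize the constants, which are explicit but large. Nor is the moment assumption likely to be minimal. Lemma~\ref{lem-gauss} holds for every distribution, so moments are needed only to bound $\EE\psi(\ba)$ from below. Weakening them is therefore a question about a single random vector.


\appendix[Limits of the Recovery Guarantee]

In each example we choose a signal $\bx$ and a vector $\bz$, and take the noise to be $\bw = \calA(\bz\bz^T - \bx\bx^T)$. Then $\bz\bz^T$ fits the data exactly, so it is a minimizer of (\ref{eqn-phaselift}).

\textit{The constant $C_0$ must depend on $\calD$.}
For $0 < t < 1$, let $a_j = \pm 1/t$ with probability $t^2/2$ each, and $a_j = 0$ otherwise. This distribution is subgaussian with variance 1, and $\EE\abs{a_j} = t$. Let $\bx = (0,1,\ldots,1)^T/\sqrt{n-1}$, which is $\mu$-flat for any given $\mu$ once $n$ is large, and let $\bz = \bx + t\be_1$. Then $\norm{\bz\bz^T - \bx\bx^T}_F \geq \sqrt2\, t$, whereas
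\[
\EE\eta \leq 2t\, \EE\abs{a_1}\, \EE\abs{\ba^T\bx} + t^2 \leq 3t^2.
\]
So $\eta \leq 6t^2$ with probability at least $1/2$. The Frobenius bound in (\ref{eqn-matrix}) therefore requires $C_0 \geq \sqrt2/(6t)$, however $\mu$ and $\kappa_0$ are chosen.

\textit{The eigenvector error is not $O(\norm{\bx}_2)$ for all noise.}
Let $\bx \neq 0$ be $\mu$-flat, and let $\bz = t\bx$ with $t > 1$. The data are also the noiseless measurements of the $\mu$-flat signal $\bz$. On the event of Theorem~\ref{thm-main} we thus have $\widehat{\bx} = \pm\bz$, and the error $(t-1)\norm{\bx}_2$ is unbounded as $t \to \infty$.

\textit{The range $\mu < 1/\sqrt2$ is optimal.}
We use a pair of vectors from \cite{KL}, namely $\bx = \be_1 + \be_2$, which is $(1/\sqrt2)$-flat, and $\bh = \be_1 - \be_2$. Let $\bz = \bx + t\bh$ with $t > 0$. Every $\ba \in \{1,-1\}^n$ satisfies $(\ba^T\bx)(\ba^T\bh) = 0$, so for Bernoulli measurements $\eta \leq 4t^2$. On the other hand, $\norm{\bz\bz^T - \bx\bx^T}_F \geq 2\sqrt2\, t$. Letting $t \to 0$ shows that (\ref{eqn-matrix}) fails for every $C_0$, every $m$, and every realization of the $\ba_i$.


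\end{document}
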